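\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\wht}{\widehat}
\newcommand{\bmu}{\boldsymbol{\mu}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
{\large \bf A SQUARE-ROOT THRESHOLD FOR BANDITS WITH\\[2pt]
RANDOMLY DRAWN NOISE DISTRIBUTIONS}

\bigskip
{\bf Abstract}
\end{center}

\smallskip
We consider $N$ rewards from $K=N^{\zeta+o(1)}$ arms, $0\le\zeta<1$, whose means are fixed and whose noise distributions are drawn independently from an unknown population.
For bounded means, gaps bounded away from zero and noise in a known uniformly integrable class, we find the optimal regret to within $o(K\log N)$, under a continuity condition on the information numbers.
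It is attained by an algorithm, UCB-Peer, that calibrates the confidence bound of each arm on the other arms.
For $\zeta\ge\frac12$ this regret is that of an oracle who knows the population, and for $\zeta>\frac12$ the algorithm does not need the class either.
For $\zeta<\frac12$ no single algorithm has regret $O(K\log N)$ uniformly on every such class.
The same threshold appears for heavy tails and arbitrary gaps.
When $K\ge\sqrt N$, UCB-Peer attains the minimax rate without knowing the order or size of the moment bound, up to logarithmic factors and an added $K$ times the largest gap.

\section{Introduction}

A bandit algorithm draws $N$ rewards, one at a time, from $K$ arms with unknown means $\bmu=(\mu_1,\ldots,\mu_K)$.
Let $\mu_*=\max_k\mu_k$ and $\Delta_k=\mu_*-\mu_k$.
If arm $k$ supplies $N_k$ of the rewards, the regret is
$$R_N=\sum_{k=1}^K\Delta_k\,EN_k.$$

For $K$ fixed, Lai and Robbins (1985) and Burnetas and Katehakis (1996) found the best possible coefficient of $\log N$ in $R_N$.
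The coefficient depends on a model for the rewards, which the algorithm has to be given.
It is attained by Honda and Takemura (2010) for a known range, by Cowan, Honda and Katehakis (2018) for normal rewards with unknown variances, and by Agrawal, Juneja and Koolen (2021) for a known moment bound.

Some information of this kind is necessary.
Ashutosh et al.\ (2021) showed that an algorithm which is consistent for noise of every scale has super-logarithmic regret.
Genalti et al.\ (2024) showed that the heavy-tail minimax rate of Bubeck, Cesa-Bianchi and Lugosi (2013) is lost when the moment bound is unknown.
The trade-offs that remain are studied in Hadiji and Stoltz (2023) and Genalti and Metelli (2026).
Existing remedies restrict the shape of the noise, through a known kurtosis bound (Lattimore, 2017), a sign condition on truncated means (Huang, Dai and Huang, 2022), or an exponential family common to all arms (Chan, 2020).

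Chan and Hu (2019) let $K=N^{\zeta+o(1)}$ and showed, for normal rewards, that the optimal coefficient is multiplied by $1-\zeta$.
As a cost of order $K$ is paid in any case, the best arm may be missed with probability about $K/N$ rather than $1/N$.
In their simulations with unequal variances, the variances are drawn independently from one distribution, though their theory makes no use of this.
A large collection of arms is then also a large sample of noise distributions, and we ask whether this sample can take the place of a model.

Accordingly let the $t$th reward of arm $k$ be
\begin{equation}\label{model}
X_{kt}=\mu_k+\varepsilon_{kt},\qquad F_1,\ldots,F_K\stackrel{\rm i.i.d.}{\sim}H,
\end{equation}
where, given $F_1,\ldots,F_K$, the $\varepsilon_{kt}$ are independent with $\varepsilon_{kt}\sim F_k$.
The population $H$ is an unknown probability measure on mean-zero distributions, and the means are not random.
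The regret $R_N(\bmu,H)$ includes the expectation over the $F_k$.
This is a nonparametric form of the partially Bayes model of Cox (1975), which is widely used in large-scale testing, see Smyth (2004) and Ignatiadis and Sen (2023).
In bandits, Saha and Kveton (2023) bound the Bayes regret under a known prior on means and variances.

Suppose that the $F_k$ are known to lie in a uniformly integrable class $\cF$, and let $\cS\subset\cF$ be the unknown support of $H$.
Let $I_{\cA}(F,\Delta)$ be the smallest Kullback--Leibler number from $F$ to a member of $\cA$ shifted up by at least $\Delta$.
For bounded means and gaps bounded away from zero, and under a continuity condition, we show that the optimal regret is
\begin{equation}\label{main}
\sum_{k:\Delta_k>0}\Delta_k\int\max\Big\{\frac{1-\zeta}{I_{\cS}(F,\Delta_k)},\,\frac{1-2\zeta}{I_{\cF}(F,\Delta_k)}\Big\}dH(F)\;\log N+o(K\log N).
\end{equation}
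The first entry of the maximum is what an oracle who knows $H$ has to pay.
The second is the price of ignorance.
At $\zeta=0$ it gives the Burnetas--Katehakis coefficient, and from $\zeta=\frac12$ onward it is absent.
The reason is that a noise distribution not seen among $K$ arms has probability at most about $1/K$ of belonging to the best arm, and this is within the allowance $K/N$ once $K^2\ge N$.

Formula (\ref{main}) is a special case of bounds that are uniform in $H$.
For $\zeta>\frac12$ they are attained by one algorithm that is given no density, range or moment bound.
For $\zeta<\frac12$ we show that such an algorithm cannot attain even the order $K\log N$ uniformly on each class.
We also prove finite $N$ bounds for arbitrary means and unknown moments.
These say, up to logarithmic factors, that not knowing the moments acts as an increase of the arm size from $K$ to $\max(K,\sqrt N)$.

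UCB-Peer is defined in Section 2.
Section 3 states the lower bounds, the optimality of UCB-Peer and the threshold at $\zeta=\frac12$.
Section 4 treats small gaps and unknown moments.
The proofs occupy Sections 5--7 and the Appendix.

\section{UCB-Peer}

Throughout $N\ge16$ and $2\le K\le N$.
Algorithms know $N$ and $K$ and may be randomized.
We identify distributions with their distribution functions and use the weak topology.
Let $G_u(x)=G(x-u)$, and let $D(F|G)$ be the Kullback--Leibler number.
We say that $H$ is \emph{on} $\cA$ if $H(\cA)=1$.

An \emph{envelope} is a nonempty, closed and uniformly integrable set of mean-zero distributions.
Envelopes are compact.
An example is
$$\cM(p,\sigma)=\Big\{F:\int x\,dF=0,\ \int|x|^p\,dF\le\sigma^p\Big\},\qquad p>1.$$
UCB-Peer has two inputs, a budget $J\in[K,N]$ and a set $\cF$ which is either an envelope or empty.

Let $\lambda=\lceil\log N\rceil$, $s=24\lambda+1$ and, for $i\ge0$,
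$$L_i=2^is\lambda,\qquad M_i=\min\Big(K,\Big\lfloor\frac{J}{2\lambda L_i}\Big\rfloor\Big).$$
Write $L=L_0$.
Split the first $L_i$ rewards of arm $k$ into $s$ consecutive blocks of length $2^i\lambda$, and let $T_{ki}$ be the median of the block averages.
Let $\wht P_{kn}$ be the empirical distribution of $X_{k1},\ldots,X_{kn}$.

Arms $1,\ldots,M_0$ are called \emph{peers}.
In a first stage arms $1,\ldots,M_i$ are brought up to $L_i$ rewards, for every $i$.
At most $2\lambda$ of the $M_i$ are positive, so this takes at most $J$ rewards.
The first stage provides residual distributions and widths,
\begin{align}
\wht G_j(x)&=\wht P_{jL}(x+T_{j0}),\qquad j\le M_0,\label{resid}\\
W_h&=\max\{T_{ji}-T_{jh}:\ i\ge h,\ j\le M_i\},\label{width}
\end{align}
with $W_h=0$ if $M_h=0$.
Thus $W_h\ge0$ is the largest upward revision that has been observed for an estimate based on $L_h$ rewards.

Let $m=\lceil\sqrt{\log\log N}\rceil$ and $\Gamma=\{i/m:\ i\in\mathbb Z,\ |i|\le m^2\}$.
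The grid $\Gamma$ cuts the line into $2m^2+2$ intervals, open on the left.
Let $D_\Gamma(P|Q)$ be the Kullback--Leibler number between the probabilities that $P$ and $Q$ give to these intervals.
Peer $j$ \emph{resembles} a distribution $G$ if
$$\max_{x\in\Gamma}|G(x)-\wht G_j(x)|\le 2/m.$$
Let $c(G)$ be the number of peers resembling $G$, except that $c(G)=1$ if there are none and $G\in\cF$.
We give $G$ its own confidence coefficient
\begin{equation}\label{bG}
b(G)=\log\frac{Nc(G)}{K^2}+\beta,\qquad \beta=(2m^2+5)\log L,
\end{equation}
where $\log0=-\infty$.
Note that $\beta=O((\log\log N)^2)$.
With $\sup\emptyset=-\infty$, let
$$V_{kn}=\sup\{u:\ nD_\Gamma(\wht P_{kn}|G_u)\le b(G)\mbox{ for some distribution }G\}.$$
The confidence bound of arm $k$ when it has $n$ rewards is
\begin{equation}\label{U}
U_{kn}=\begin{cases}\infty&\mbox{if }n=0,\\ V_{kn}+W_0&\mbox{if }1\le n<L,\\ T_{ki}+W_i&\mbox{if }L_i\le n<L_{i+1}.\end{cases}
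\end{equation}

\smallskip
\underline{UCB-Peer}.
Carry out the first stage.
Then, until $N$ rewards have been drawn, sample an arm whose current bound (\ref{U}) is largest.

\smallskip
If nearly all arms resembled $G$, then (\ref{bG}) would be close to the coefficient $\log(N/K)$ of Chan and Hu.
A distribution that is permitted by $\cF$ but has not been seen receives only about $\log(N/K^2)$.
When $K^2>Ne^\beta$ its coefficient is negative, and $\cF$ has no effect on the algorithm.

Medians of block averages were used for bandits by Bubeck, Cesa-Bianchi and Lugosi (2013).
The comparison across sample sizes in (\ref{width}) is in the spirit of Lepski (1990).
Our analysis borrows the rank argument of conformal prediction (Vovk, Gammerman and Shafer, 2005) and the missing-mass idea of Good (1953).
The tuning constants are chosen to keep the proofs short, and we make no claim about numerical performance at moderate $N$.

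\section{Regret lower bounds and optimality of UCB-Peer}

In this section $K=N^{\zeta+o(1)}$ for some $0\le\zeta<1$, which includes $K$ fixed, and $\cF$ is an envelope.
For $a\ge1$ let
$$\Theta(a)=\{\bmu:\ |\mu_k|\le a,\mbox{ and }\Delta_k=0\mbox{ or }\Delta_k\ge a^{-1},\mbox{ for all }k\}.$$
Adapting the definition of Chan and Hu, we call an algorithm \emph{uniformly good} for $\cF$ if
\begin{equation}\label{good}
\sup_{H\text{ on }\cF}\ \sup_{\bmu\in\Theta(a)}R_N(\bmu,H)=o(KN^\epsilon)\quad\mbox{for all }a\ge1\mbox{ and }\epsilon>0.
\end{equation}
An \emph{oracle} is an algorithm that is also told $H$.
It is uniformly good if it satisfies (\ref{good}).

\subsection{The optimal regret}

Let $D_{\cA}(F,u)=\inf_{G\in\cA}D(F|G_u)$, so that $I_{\cA}(F,\Delta)=\inf_{u\ge\Delta}D_{\cA}(F,u)$.
For real $n>0$ let
\begin{align*}
\phi_0(n;F,u,H)&=\int e^{-nD(F|G_u)}\,dH(G),\\
\phi_1(n;F,u,H)&=\phi_0(n;F,u,H)+K^{-1}e^{-nD_{\cF}(F,u)}.
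\end{align*}
On the exponential scale, $\phi_0$ is the chance that an arm which is better by $u$ imitates an arm with noise $F$ for $n$ rewards.
In $\phi_1$ the most dangerous member of $\cF$ is added with weight $1/K$.
For $i=0,1$ let
\begin{align*}
\tau_i(F,\Delta,H)&=\inf\{n>0:\ \phi_i(n;F,u,H)\le K/N\mbox{ for all }u\ge\Delta\},\\
r_i(\bmu,H;\delta)&=\sum_{k:\Delta_k>0}\Delta_k\int\tau_i(F,\Delta_k+\delta,H)\,dH(F),
\end{align*}
and write $r_i(\bmu,H)$ when $\delta=0$.

A closed set $\cC\subset\cF$ is \emph{regular} if $D(F|G_u)$ and $D_{\cF}(F,u)$ are finite and jointly continuous in $F,G\in\cC$ and $u>0$.
This plays the part of the continuity condition of Lai and Robbins.
When $\cC=\cF$, the requirement on $D_{\cF}$ follows from that on $D$ by compactness.

\begin{thm}\label{thm1}
Let $a\ge1$ and $\delta>0$.
If an algorithm is uniformly good for $\cF$, then uniformly over $\bmu\in\Theta(a)$ and $H$ on $\cF$,
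$$R_N(\bmu,H)\ge r_1(\bmu,H;\delta)-o(K\log N).$$
A uniformly good oracle satisfies the same inequality with $r_0$ in place of $r_1$.
Both inequalities hold with $\delta=0$ when $H$ is restricted to be on a regular class.
\end{thm}

\begin{thm}\label{thm2}
Let $a\ge1$, and run UCB-Peer with $J=K$ and envelope $\cF$.

{\rm (a)} Uniformly over $\bmu\in\Theta(a)$ and $H$ on $\cF$, we have $R_N(\bmu,H)=O(K\log N)$.
In particular UCB-Peer is uniformly good for $\cF$.

{\rm (b)} If $\cC\subset\cF$ is regular, then uniformly over $\bmu\in\Theta(a)$ and $H$ on $\cC$,
$$R_N(\bmu,H)=r_1(\bmu,H)+o(K\log N).$$
\end{thm}

The algorithm knows neither $a$ nor $\cC$.
As the theorems are uniform in $H$, the population may change with $N$ and may contain very rare types.

\subsection{The square-root threshold}

\begin{cor}\label{cor1}
{\rm (a)} If $\zeta\ge\frac12$, then $r_1(\bmu,H)=r_0(\bmu,H)+o(K\log N)$ uniformly over $\bmu\in\Theta(a)$ and $H$ on $\cF$.
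On every regular class UCB-Peer therefore attains the lower bound for oracles.

{\rm (b)} If $\zeta>\frac12$, then UCB-Peer with $J=K$ and with the empty set as input satisfies the conclusions of Theorem~{\rm\ref{thm2}} for every envelope $\cF$.

{\rm (c)} If $\zeta<\frac12$ and an algorithm is uniformly good for $\cM(2,\sigma)$ for every $\sigma$, then $R_N/(K\log N)\to\infty$ when $\bmu=(1,0,\ldots,0)$ and all the noise is standard normal.
\end{cor}

\begin{cor}\label{cor2}
Let $H$ be fixed, with support $\cS$ contained in a regular class.
Uniformly over $\bmu\in\Theta(a)$, the optimal regret $r_1(\bmu,H)$ is given by {\rm(\ref{main})}, and $r_0(\bmu,H)$ is given by {\rm(\ref{main})} with the second entry of the maximum deleted.
An oracle attains the latter by running UCB-Peer with $J=K$ and envelope $\cS$.
\end{cor}

\smallskip
{\sc Example} 1.
Let all inferior arms have gap $\Delta$, and let $\cC=\cF$ consist of the centered normal distributions with variance in $[1,v]$, where $v\ge1+\Delta^2$.
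Suppose that in fact every variance is 1.
By Corollary \ref{cor2}, the optimal number of rewards per inferior arm, divided by $\log N$, tends to
\begin{equation}\label{normal}
\max\Big\{\frac{2(1-\zeta)}{\Delta^2},\ \frac{2(1-2\zeta)}{\log(1+\Delta^2)}\Big\}.
\end{equation}
The corresponding constant of Chan and Hu for unknown variances is $2(1-\zeta)/\log(1+\Delta^2)$.
Table 1 compares them.

There is no conflict with the lower bound of Chan and Hu, which concerns algorithms that are uniformly good for every assignment of variances to arms.
Our guarantees are averages over the assignment.
They need not hold conditionally on the best arm having a noise distribution unlike all the others.

\begin{table}[t]
\begin{center}
\begin{tabular}{l|cccc}
$\zeta$&0&0.25&0.5&0.75\\ \hline
Chan and Hu, unknown variances&1.243&0.932&0.621&0.311\\
UCB-Peer&1.243&0.621&0.250&0.125\\
Oracle&0.500&0.375&0.250&0.125
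\end{tabular}
\caption{Limiting rewards per inferior arm, in units of $\log N$, in Example 1 with $\Delta=2$. The second row is computed from (\ref{normal}).}
\end{center}
\end{table}

\smallskip
{\sc Example} 2.
Fix $\sigma_0>0$ and $\sigma$.
Let $\cC=\cF$ consist of the distributions of $\sigma_0Z+\xi$, where $Z$ is standard normal and $\xi$ is independent of $Z$, with any distribution in $\cM(3,\sigma)$.
The densities satisfy $|\log f(x)|\le C(1+x^2)$ and converge pointwise under weak convergence, while $x^2$ is uniformly integrable.
Hence this nonparametric class is regular.
Its members may be skewed, multimodal and without a fourth moment.
For $\zeta>\frac12$, UCB-Peer matches the oracle uniformly over all populations on it, without being told anything about the class.

\section{Small gaps and unknown moments}

We now allow any $\bmu\in\mathbb R^K$ with at least one inferior arm, and assume no regularity.
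Let $\Delta_{\min}$ and $\Delta_{\max}$ be the smallest and largest positive gaps.
For $1<p\le2$ let
$$\omega(x)=(\sigma^p/x)^{1/(p-1)}.$$
When the noise is in $\cM(p,\sigma)$ with $p$ and $\sigma$ known, the leading terms of the bounds of Bubeck, Cesa-Bianchi and Lugosi (2013) are $\sum_{k:\Delta_k>0}\omega(\Delta_k)$ and $\sigma K^{1-1/p}N^{1/p}$, apart from logarithmic factors.
UCB-Peer knows neither parameter, and pays as though there were $N/J$ further arms at the smallest gap.

\begin{thm}\label{thm3}
Run UCB-Peer with any $J\in[K,N]$ and any input $\cF$, possibly empty.
For $1<p\le2$ there is $C_p$, depending on $p$ alone, such that for all $\sigma$, all $\bmu$ and all $H$ on $\cM(p,\sigma)$,
\begin{equation}\label{gapbound}
R_N\le C_p(\log N)^4\Big[\sum_{k:\Delta_k>0}\omega(\Delta_k)+\frac NJ\,\omega(\Delta_{\min})+\Big(J+\frac NJ\Big)\Delta_{\max}\Big].
\end{equation}
If $J=\max(K,\sqrt N)$, then also
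\begin{equation}\label{minimax}
R_N\le C_p(\log N)^4\big[\sigma J^{1-1/p}N^{1/p}+J\Delta_{\max}\big].
\end{equation}
\end{thm}

For $K\ge\sqrt N$ the budget in (\ref{minimax}) is $J=K$, as in Section 3.
To assess (\ref{minimax}), say that an algorithm has \emph{effective arm size} $\kappa$ if
\begin{equation}\label{eff}
R_N\le\sigma\kappa^{1-1/p}N^{1/p}+\kappa\Delta_{\max}
\end{equation}
for all $\sigma\ge0$, all $\bmu$ and all $H$ on $\cM(p,\sigma)$.

\begin{thm}\label{thm4}
For $1<p\le2$ there is $\gamma_p>0$ for which the following hold.

{\rm (a)} Every effective arm size satisfies $\kappa\ge\gamma_p\max(K,\sqrt N)$, even if the algorithm knows $p$.

{\rm (b)} If {\rm(\ref{eff})} is required instead for every nonrandom choice of $F_1,\ldots,F_K\in\cM(p,\sigma)$, then $\kappa\ge\gamma_p\sqrt{KN}$.

{\rm (c)} Let $K\ge16$ and $\sigma>0$.
For every oracle there are $\bmu$ and $H$ on $\cM(p,\sigma)$ with $R_N(\bmu,H)\ge\gamma_p\,\sigma K^{1-1/p}N^{1/p}$.
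\end{thm}

By (a), the effective arm size of UCB-Peer is optimal for every $K$, up to a power of $\log N$.
By (c), the first term of (\ref{minimax}) for $K\ge\sqrt N$ cannot be improved by an oracle, beyond its logarithmic factor.
Part (b) is a version of the known impossibility results cited in Section 1.
We include it to show that the random assignment in (\ref{model}) cannot be dropped.

\section{Proof of Theorem \ref{thm1}}

We use two standard facts.
The function $D$ is jointly lower semicontinuous, and for every event $A$,
\begin{equation}\label{dp}
D(P|Q)\ge P(A)\log\frac1{Q(A)}-\log2.
\end{equation}
The elementary properties in the next lemma are verified in the Appendix.

\begin{lem}\label{lem1}
Let $d(\Delta)=\inf\{D(F|G_u):F,G\in\cF,\ u\ge\Delta\}$, and let $i=0$ or $1$.

{\rm (a)} We have $d(\Delta)>0$ for $\Delta>0$, and $d(\Delta)\to\infty$ as $\Delta\to\infty$.

{\rm (b)} Let $d$ be finite with $0<d\le d(\Delta)$.
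For $F\in\cF$, $H$ on $\cF$, $u\ge\Delta$ and $n,t>0$,
$$\phi_i(n+t;F,u,H)\le e^{-td}\phi_i(n;F,u,H)\le2e^{-td}.$$
Moreover $\tau_i(F,\Delta,H)$ is measurable in $F$ and is at most $d^{-1}\log N$.

{\rm (c)} Let $\cC$ be regular and $\eta>0$.
There is $\delta\in(0,a^{-1})$ such that for all $N$, all $\bmu\in\Theta(a)$ and all $H$ on $\cC$,
$$|r_i(\bmu,H;\pm\delta)-r_i(\bmu,H)|\le\eta K\log N.$$
\end{lem}

{\sc Proof of Theorem} \ref{thm1}.
Take $i=0$ for an oracle and $i=1$ otherwise.
Fix $\epsilon>0$ and a finite $d$ with $0<d\le d(\delta)$, and choose $u_0$ with $d(u_0)\ge d/\epsilon$.
Let arm $k$ be inferior.
Let $P_F$ denote probability when the means are $\bmu$, $F_k=F$, and the other noise distributions are drawn from $H$.
Let $\bar n(F)=E_FN_k$.
It suffices to show that for $N$ large, uniformly in $\bmu$, $H$, $k$ and $F\in\cF$,
\begin{equation}\label{show1}
\tau_i(F,\Delta_k+\delta,H)\le\bar n(F)+2+\epsilon d^{-1}\log N.
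\end{equation}
Indeed the theorem for $\delta>0$ follows on integrating over $F$, multiplying by $\Delta_k\le2a$ and summing over $k$.
The case $\delta=0$ then follows from Lemma \ref{lem1}(c).

By Lemma \ref{lem1}(b) we may assume that $\bar n(F)\le d^{-1}\log N$.
Let $\pi=P_F(N_k\le N/2)$, so that $\pi\ge1-2\bar n(F)/N$.
For $N$ large, $\pi\ge\frac12$ and
$$n:=\bar n(F)/\pi+1\le\bar n(F)+2.$$

Let $\Delta_k+\delta\le u\le u_0$, and obtain $\bmu'$ from $\bmu$ by adding $u$ to $\mu_k$.
Under $\bmu'$ every arm other than $k$ has gap at least $\delta$, so $\bmu'\in\Theta(a+u_0+\delta^{-1})$.
Let $P'_G$ denote probability when the means are $\bmu'$, $F_k=G$, and the other noise distributions are drawn from $H$.
By the chain rule, the Kullback--Leibler number between the laws of the history under $P_F$ and $P'_G$ is at most $\bar n(F)D(F|G_u)$, see Garivier, M\'enard and Stoltz (2019).
Hence (\ref{dp}) gives
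\begin{equation}\label{cm}
P'_G(N_k\le N/2)\ge\tfrac14e^{-nD(F|G_u)}.
\end{equation}
On $\{N_k\le N/2\}$ the loss under $\bmu'$ is at least $\delta N/2$.
Integrating (\ref{cm}) over $G$,
\begin{equation}\label{low0}
R_N(\bmu',H)\ge\tfrac18\delta N\,\phi_0(n;F,u,H).
\end{equation}

If the algorithm is not told $H$, we may change the population as well.
For $G\in\cF$, let $H'$ select $G$ with probability $1/K$ and otherwise draw from $H$.
With probability $K^{-1}(1-K^{-1})^{K-1}\ge(eK)^{-1}$, the first option is taken for arm $k$ and for no other arm.
By (\ref{cm}),
\begin{equation}\label{low1}
R_N(\bmu',H')\ge\frac{\delta N}{8e}\,K^{-1}e^{-nD(F|G_u)}.
\end{equation}
Apply (\ref{good}) to (\ref{low0}), and when $i=1$ also to (\ref{low1}) for every $G\in\cF$.
This gives $\phi_i(n;F,u,H)\le KN^{\epsilon-1}$ for $N$ large.
By Lemma \ref{lem1}(b),
$$\phi_i(n+\epsilon d^{-1}\log N;F,u,H)\le K/N.$$
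For $u>u_0$ the left-hand side is at most $2/N\le K/N$, by the choice of $u_0$.
This proves (\ref{show1}). $\Box$

\section{Proofs of Theorem \ref{thm2} and Corollaries \ref{cor1} and \ref{cor2}}

All the $X_{kt}$ are regarded as defined, whether or not they are drawn.
We use the Dvoretzky--Kiefer--Wolfowitz (DKW) inequality, which states that the empirical distribution $\wht P_n$ of $n$ independent draws from any $Q$ satisfies
$$P\big(\sup_x|\wht P_n(x)-Q(x)|>y\big)\le2e^{-2ny^2}.$$

\subsection{Proof of Theorem \ref{thm2}}

Fix an optimal arm $\ell$.
Let $Y$ be the maximum of $(\mu_*-U_{\ell n})^+$ over $L\le n<N$ if $\ell$ is a peer, and over $0\le n<N$ if it is not.
Every arm sampled after the first stage has confidence bound at least $\mu_*-Y$.
The first lemma below controls $Y$ for every $N$, $J$, $\bmu$ and $H$, and is used again in Section 7.

\begin{lem}\label{lem2}
Let $\rho_0\ge\rho_1\ge\cdots\ge0$ be such that, for $H$-almost every $F$, an average of $2^i\lambda$ draws from $F$ exceeds $\rho_i$ in absolute value with probability at most $\frac14$.
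Let $i_N\,(\le2\lambda)$ be the least $i$ with $L_i\ge N$.
There are an absolute constant $C$ and an event $\Omega$ with the following properties.

{\rm (a)} On $\Omega$ we have $Y\le\rho_0$ and, for all $k$ and all $i\le i_N$,
$$|T_{ki}-\mu_k|\le\rho_i,\qquad W_i\le2\rho_i,\qquad\sup_x|\wht P_{kL}(x)-F_k(x-\mu_k)|\le1/m.$$

{\rm (b)} $P(\Omega^c)\le C(K/N+\lambda^4/J)$.
The term $\lambda^4/J$ can be omitted if $H$ is on $\cF$.

{\rm (c)} $P(\Omega\cap\{Y>\rho_i\})\le C\lambda^2L_i/J$ for $1\le i\le i_N$.
\end{lem}

\begin{lem}\label{lem3}
Let $P_N\to P$ as $N\to\infty$.
If $Q_N\to Q$, then $\liminf D_\Gamma(P_N|Q_N)\ge D(P|Q)$.
If $Q_N(x)\to0$ for every $x$, then $D_\Gamma(P_N|Q_N)\to\infty$.
\end{lem}

{\sc Proof of Theorem} \ref{thm2}.
Apply Lemma \ref{lem2} with
$$\rho_i=4\sup_{F\in\cF}\ \sup_{n\ge2^i\lambda}E_F|\bar\varepsilon_n|,$$
where $\bar\varepsilon_n$ is an average of $n$ draws from $F$.
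Truncation at $y$ gives $E_F|\bar\varepsilon_n|\le yn^{-1/2}+2\int_{|x|>y}|x|\,dF$.
Hence $\rho_0\to0$ by uniform integrability.

Let $N$ be so large that $4\rho_0<a^{-1}$, and let arm $k$ be inferior.
On $\Omega$, for $L\le n<N$,
$$U_{kn}\le\mu_k+3\rho_0<\mu_*-Y.$$
Arm $k$ therefore receives at most $L$ rewards after the first stage, and none if it is a peer.
In the same way it receives at most $\nu$ rewards after the first stage if $1\le\nu<L$ and
\begin{equation}\label{stop}
V_{k\nu}<\mu_*-3\rho_0.
\end{equation}

Fix $\epsilon>0$, $0<\delta<a^{-1}$ and a finite $d$ with $0<d\le d(a^{-1}-\delta)$.
For part (a) let $\cC=\cF$, with no regularity assumed.
Let
$$\nu_k=\begin{cases}\lceil3d^{-1}\log N\rceil&\mbox{for part (a)},\\ \lceil\tau_1(F_k,\Delta_k-\delta,H)+\epsilon\log N\rceil&\mbox{for part (b)}.\end{cases}$$
In both cases $\nu_k/\log N$ is bounded away from 0 and $\infty$, so $\nu_k<L$ for $N$ large.
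Let
$$A_k=\Big\{\sup_x|\wht P_{k\nu_k}(x)-F_k(x-\mu_k)|\le\lambda^{-1/4}\Big\}.$$
By the DKW inequality, applied given $F_k$, we have $P(A_k^c)=o(L^{-1})$ uniformly.

Let $O_1,O_2,\ldots$ be a countable base of open sets of $\cF$.
Let $\Omega'$ be the part of $\Omega$ on which all the $F_j$ lie in $\cC$ and
\begin{equation}\label{count}
\#\{j\le M_0:F_j\in O_i\}\le\lambda^3KH(O_i)\quad\mbox{for }1\le i\le\lambda.
\end{equation}
By Markov's inequality, $P(\Omega\setminus\Omega')\le\lambda^{-2}$.

We claim that for $N$ large, uniformly in $\bmu$, $H$ and inferior $k$, the inequality (\ref{stop}) holds with $\nu=\nu_k$ on $\Omega'\cap A_k$.
Granting this, and recalling that $J=K$ and $L=O(\lambda^2)$,
\begin{align*}
R_N-\sum_{k:\Delta_k>0}\Delta_kE\nu_k&\le2a\Big\{K+NP(\Omega^c)+KL\big[\lambda^{-2}+\max_kP(A_k^c)\big]\Big\}\\
&=O(K).
\end{align*}
This proves (a).
For (b) it gives $R_N\le r_1(\bmu,H;-\delta)+2a\epsilon K\log N+O(K)$.
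The upper bound in (b) follows from Lemma \ref{lem1}(c), and the lower bound from (a) and Theorem \ref{thm1}.

Suppose that the claim fails for infinitely many $N$.
For each such $N$ select $\bmu$, $H$, $k$ and an outcome in $\Omega'\cap A_k$ at which it fails, and write $\nu=\nu_k$.
There are then a distribution $G^N$ with $c(G^N)\ge1$, and $u_N\ge\Delta_k-3\rho_0-N^{-1}$, such that
\begin{equation}\label{bad}
\nu D_\Gamma(\wht P_{k\nu}|G^N_{\mu_k+u_N})\le\log\frac{Nc(G^N)}{K^2}+\beta.
\end{equation}
If peer $j$ resembles $G^N$, then by (\ref{resid}) and Lemma \ref{lem2}(a),
$$\max_{x\in\Gamma}|G^N(x)-F_j(x+T_{j0}-\mu_j)|\le3/m,\qquad|T_{j0}-\mu_j|\le\rho_0.$$
Since $m\to\infty$ and $\rho_0\to0$, along any subsequence,
\begin{equation}\label{same}
\mbox{if peer $j_N$ resembles $G^N$ and $F_{j_N}\to G$, then $G^N\to G$.}
\end{equation}

Pass to a subsequence on which either (i) some peer always resembles $G^N$, or (ii) none ever does, so that $G^N\in\cF$ and $c(G^N)=1$.
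By compactness and (\ref{same}) we may assume that $G^N\to G$, where $G\in\cC$ in case (i) and $G\in\cF$ in case (ii).
We may also assume that $F_k\to F\in\cC$, $\mu_k\to\mu$, $\Delta_k\to\Delta$ and $u_N\to u\in[\Delta,\infty]$.
Then $\wht P_{k\nu}\to F_\mu$.

As $c(G^N)\le K$, the number $D_\Gamma$ in (\ref{bad}) stays bounded.
By Lemma \ref{lem3}, $u$ is finite, and so is $D_\infty:=D(F|G_u)\ge d$.
By the same lemma and (\ref{bad}), for each $\eta>0$ and $N$ large,
\begin{equation}\label{key}
\frac{c(G^N)}K\,e^{-\nu(D_\infty-\eta)}\ge\frac KN\,e^{-\beta}.
\end{equation}
For part (a) take $\eta=d/2$.
The left-hand side of (\ref{key}) is then at most $N^{-3/2}$, a contradiction.

For part (b) consider first case (i).
By regularity there is a set $O$ of the base, containing $G$, such that $D(F_k|G'_u)\le D_\infty+\eta$ for all $G'\in O\cap\cC$ and $N$ large.
For $N$ large, every peer $j$ resembling $G^N$ has $F_j\in O$.
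Otherwise such $F_j$ would have a limit point outside $O$, contrary to (\ref{same}).
Hence $c(G^N)\le\lambda^3KH(O)$ by (\ref{count}), and so
\begin{equation}\label{phi}
\phi_1(\nu;F_k,u,H)\ge\lambda^{-3}\,\frac{c(G^N)}K\,e^{-\nu(D_\infty+\eta)}.
\end{equation}
In case (ii), regularity gives $D_{\cF}(F_k,u)\to D_{\cF}(F,u)\le D_\infty$, and (\ref{phi}) follows from the second term of $\phi_1$.

Now $u\ge\Delta_k-\delta$ for $N$ large.
By (\ref{key}) and (\ref{phi}) on one side, and by the definition of $\nu$ and Lemma \ref{lem1}(b) on the other,
$$\lambda^{-3}e^{-\beta-2\eta\nu}\,\frac KN\le\phi_1(\nu;F_k,u,H)\le N^{-\epsilon d/2}\,\frac KN.$$
Since $\beta=o(\log N)$ and $\nu\le(d^{-1}+\epsilon)\log N+1$, this is impossible for $\eta$ small.
The claim is proved. $\Box$

\smallskip
{\sc Proof of Lemma} \ref{lem2}.
Introduce an auxiliary arm 0, never sampled, with mean $\mu_0=\mu_*$ and noise distribution $F_0=F_\ell$.
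Given the noise distributions, its rewards are independent of all the others.
Define $T_{0i}$ and $\wht G_0$ as for a peer.

Let $\Omega_1$ be the event that the bounds on $T_{ki}$ and $\wht P_{kL}$ in (a) hold for $0\le k\le K$ and $i\le i_N$.
If $|T_{ki}-\mu_k|>\rho_i$, then more than half of the $s$ block averages deviate by more than $\rho_i$.
By the Hoeffding and DKW inequalities, and since $m^2\le4\lambda$,
$$P(\Omega_1^c)\le(K+1)\big[(i_N+1)e^{-s/8}+2e^{-2L/m^2}\big]\le C/N.$$
On $\Omega_1$ we have $W_i\le2\rho_i$, as only levels below $i_N$ enter (\ref{width}).

If $\ell$ is a peer let $\Omega=\Omega_1$, so that (b) holds.
Suppose that it is not.
Then $M_0<K$, and hence $M_0+1>J/(2\lambda L)$.
Call $(\lfloor m\wht G_j(x)\rfloor)_{x\in\Gamma}$ the \emph{signature} of arm $j$.
It is non-decreasing in $x$ with values in $\{0,\ldots,m\}$, so there are at most $(2m^2+2)^m\le C\lambda$ signatures.
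The signature of an arm depends on its noise sequence alone.
Those of arms $0,1,\ldots,M_0$ are therefore i.i.d.

Let $S$ be the number of peers with the same signature as arm 0.
Given that arm 0 has a signature of probability $q$, the count $S$ is Binomial$(M_0,q)$, and $1/(S+1)$ has expectation at most $1/[(M_0+1)q]$.
Summing over signatures,
\begin{equation}\label{miss}
P(S=0)\le E\frac1{S+1}\le\frac{C\lambda}{M_0+1}\le\frac{C\lambda^4}J.
\end{equation}

Let $Q=(F_\ell)_{\mu_*}$ be the reward distribution of arm $\ell$, and let
$$B=\Big\{nD_\Gamma(\wht P_{\ell n}|Q)>\log\frac{N\max(S,1)}{K^2}+\beta\mbox{ for some }1\le n<L\Big\}.$$
Given $F_\ell$, the rewards of arm $\ell$ are i.i.d.\ from $Q$ and independent of $S$.
There are at most $(n+1)^{2m^2+2}$ vectors of interval counts, and each has probability at most $\exp[-nD_\Gamma(\wht P_{\ell n}|Q)]$.
By (\ref{bG}) and (\ref{miss}), and since $L\ge\lambda^2$ and $J\ge K$,
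$$P(B)\le L^{2m^2+3}e^{-\beta}\,\frac{K^2}N\,E\frac2{S+1}\le\frac{CK}N.$$
Let $\Omega=\Omega_1\setminus(B\cup\{S=0,\ F_\ell\notin\cF\})$.
Then (b) holds.

We next check that on $\Omega$, when $\ell$ is not a peer,
\begin{equation}\label{cover}
V_{\ell n}\ge\min(\mu_*,T_{00})\quad\mbox{for }1\le n<L.
\end{equation}
If $S\ge1$, let $G(x)=Q(x+T_{00})$.
This is within $1/m$ of $\wht G_0$, so every peer with the signature of arm 0 resembles $G$.
Thus $c(G)\ge S$ and $G_{T_{00}}=Q$, which gives $V_{\ell n}\ge T_{00}$.
If $S=0$, then $F_\ell\in\cF$ and $c(F_\ell)\ge1$, which gives $V_{\ell n}\ge\mu_*$.

It remains to bound $Y$, whether or not $\ell$ is a peer.
For $0\le i\le i_N$, let $B_i$ be the event that $T_{\ell i}-T_{\ell h}>W_h$ for some $h<i$, or that $\ell$ is not a peer and $T_{0i}-T_{00}>W_0$.
By (\ref{width}), $B_i$ is empty if $i=0$ or $\ell\le M_i$.
Otherwise $M_i<K$, and each of these at most $i+1$ inequalities requires a specified one of $M_i+1$ i.i.d.\ variables to be strictly the largest.
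Hence
$$P(B_i)\le\frac{i+1}{M_i+1}\le\frac{C\lambda^2L_i}J.$$
On $\Omega\setminus B_i$ we have $T_{\ell h}+W_h\ge T_{\ell h}\ge\mu_*-\rho_i$ for $i\le h\le i_N$, and $T_{\ell h}+W_h\ge T_{\ell i}\ge\mu_*-\rho_i$ for $h<i$.
If $\ell$ is not a peer, then also $V_{\ell n}+W_0\ge\min(\mu_*,T_{0i})\ge\mu_*-\rho_i$ by (\ref{cover}).
Thus $Y\le\rho_i$ on $\Omega\setminus B_i$.
This proves (c), and with $i=0$ it completes (a). $\Box$

\smallskip
{\sc Proof of Lemma} \ref{lem3}.
Let $g_N$ map each interval of the partition to its right endpoint, and the last interval to $m+1$.
Then $D_\Gamma(P_N|Q_N)$ is the Kullback--Leibler number between the images of $P_N$ and $Q_N$ under $g_N$.
As $g_N(x)\to x$ uniformly on compact sets, these images converge to $P$ and $Q$, and lower semicontinuity applies.
For the second statement take an integer $y$ with $P((-\infty,y))>\frac12$.
It belongs to $\Gamma$ for $N$ large, and we apply (\ref{dp}) to $(-\infty,y]$. $\Box$

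\subsection{Proofs of Corollaries \ref{cor1} and \ref{cor2}}

{\sc Proof of Corollary} \ref{cor1}.
(a) Let $d$ be finite with $0<d\le d(a^{-1})$, let $\Delta\ge a^{-1}$, and let $n=\tau_0(F,\Delta,H)+\epsilon\log N$.
By Lemma \ref{lem1}(b), for $u\ge\Delta$,
$$\phi_1(n;F,u,H)\le\frac KN\Big(N^{-\epsilon d/2}+\frac N{K^2}\,N^{-\epsilon d}\Big).$$
Since $N/K^2\le N^{o(1)}$, this is at most $K/N$ for $N$ large.
Hence $\tau_0\le\tau_1\le\tau_0+\epsilon\log N$.

(b) For $N$ large $K^2>Ne^\beta$, so $b(G)<0$ whenever $c(G)\le1$.
The algorithm is then the same for every input $\cF$.

(c) Let $F$ be standard normal and $0<q<1$.
Let $Q$ be the mixture of $F$ and a point mass at $2/q$, with weights $1-q$ and $q$.
Then $Q$ has mean 2 and finite variance, and $D(F|Q)=-\log(1-q)$.
For $\cF=\cM(2,\sigma)$ with $\sigma$ large it follows that
$$\tau_1(F,2,H)\ge\frac{\log(N/K^2)}{-\log(1-q)}.$$
Apply Theorem \ref{thm1} with $a=\delta=1$, and then let $q\to0$. $\Box$

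\smallskip
{\sc Proof of Corollary} \ref{cor2}.
Let $F\in\cS$ and $a^{-1}\le\Delta\le2a$, and write $I_{\cS}$ and $I_{\cF}$ for the values at $(F,\Delta)$.
Both are at least $d(a^{-1})$, and both are at most $D(F|F_{2a})$, which is bounded on $\cS$.
As $\phi_0\le e^{-nI_{\cS}}$ for $u\ge\Delta$,
$$\tau_0\le\frac{\log(N/K)}{I_{\cS}},\qquad\tau_1\le\max\Big\{\frac{\log(2N/K)}{I_{\cS}},\frac{\log(2N/K^2)}{I_{\cF}}\Big\}.$$

By Lemma \ref{lem1}(a) and compactness, $I_{\cS}=D(F|G_u)$ for some $G\in\cS$ and some $u\ge\Delta$ in a fixed bounded interval.
Let $\eta>0$.
By uniform continuity, $D(F|G'_u)\le I_{\cS}+\eta$ for all $G'\in\cS$ in a ball of fixed radius about $G$.
Since $\cS$ is compact and is the support of $H$, all such balls have mass at least some $h>0$.
Therefore
$$\tau_0\ge\frac{\log(hN/K)}{I_{\cS}+\eta},\qquad\tau_1\ge\max\Big\{\tau_0,\frac{\log(N/K^2)}{I_{\cF}}\Big\}.$$
These four bounds give the stated forms of $r_0$ and $r_1$.
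When $\cF$ is replaced by $\cS$, the class $\cS$ is still regular and the two forms agree.
The last statement thus follows from Theorem \ref{thm2}. $\Box$

\section{Proofs of Theorems \ref{thm3} and \ref{thm4}}

\subsection{Proof of Theorem \ref{thm3}}

We may take $\sigma>0$, since the case $\sigma=0$ follows in the limit.
By the inequality of von Bahr and Esseen (1965), a sum of $n$ independent draws from $F\in\cM(p,\sigma)$ has $p$th absolute moment at most $2n\sigma^p$.
Lemma \ref{lem2} therefore applies with $\rho_i=8\sigma(2^i\lambda)^{1/p-1}$, for which
\begin{equation}\label{Lrho}
L_i\rho_i=8^{p/(p-1)}s\,\omega(\rho_i).
\end{equation}
The first stage and the event $\Omega^c$ together cost at most $C(J+\lambda^4N/J)\Delta_{\max}$.
Fix $x>0$.
On $\Omega$, we divide the rewards drawn from inferior arms after the first stage into three groups.

Arms with $\Delta_k<x$ cost at most $Nx$ in total, and there are none if $x\le\Delta_{\min}$.

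Next let $\Delta_k\ge x$ and $\Delta_k>2Y$, and let $h$ be the least index with $\rho_h\le\Delta_k/6$.
For $L_h\le n<N$ we have $U_{kn}\le\mu_k+3\rho_h<\mu_*-Y$, so arm $k$ costs at most $L_h\Delta_k$.
If $h=0$ this is at most $L\Delta_{\max}$.
If $h\ge1$, then $\rho_{h-1}>\Delta_k/6$, and by (\ref{Lrho}),
$$L_h\Delta_k\le12L_{h-1}\rho_{h-1}\le C_p\lambda\,\omega(\Delta_k).$$

The remaining arms have $x\le\Delta_k\le2Y$, and together cost at most $2NY{\bf 1}_{\{Y\ge x/2\}}$.
On $\Omega$ there is a largest $i\le i_N$ with $Y\le\rho_i$.
It takes a given value $i$ with probability at most $C\lambda^2L_i/J$.
For $i<i_N$ this is Lemma \ref{lem2}(c) applied to $i+1$, and for $i=i_N$ it holds because $L_i\ge N\ge J$.
By (\ref{Lrho}), the expected cost of this group is at most
$$2N\sum_{i\le i_N:\ \rho_i\ge x/2}\frac{C\lambda^2L_i\rho_i}J\le C_p\lambda^4\,\frac NJ\,\omega(x).$$

Adding up, and using $KL\le C\lambda^2J$,
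$$R_N\le Nx{\bf 1}_{\{x>\Delta_{\min}\}}+C_p\lambda^4\Big[\sum_{k:\Delta_k\ge x}\omega(\Delta_k)+\frac NJ\,\omega(x)+\Big(J+\frac NJ\Big)\Delta_{\max}\Big].$$
The choice $x=\Delta_{\min}$ gives (\ref{gapbound}).
If $J=\max(K,\sqrt N)$, then $K+N/J\le2J$.
The choice $x=\sigma(J/N)^{1-1/p}$ makes $Nx=J\omega(x)=\sigma J^{1-1/p}N^{1/p}$, and gives (\ref{minimax}). $\Box$

\subsection{Proof of Theorem \ref{thm4}}

Let $\mathbf e_k$ be the $k$th unit vector.
Suppose that there is no noise and that $\bmu=\mathbf e_k$, with $k$ chosen uniformly.
With probability at least $\frac12$ the first $\lfloor K/2\rfloor$ rewards all miss arm $k$.
By (\ref{eff}) with $\sigma=0$, we have $\kappa\ge K/6$ in both (a) and (b).
In these two parts we may also assume that $\kappa\le N/32$.

As is usual in heavy-tail lower bounds, we hide part of a mean in a rare large reward.
For $0<q<1$, a \emph{jump arm} has noise $-2$ with probability $1-q$, and noise $2(1-q)/q$, a jump, with probability $q$.
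This distribution lies in $\cM(p,\sigma_q)$, where $\sigma_q=4q^{1/p-1}$.
Let $H_q$ make an arm noiseless or a jump arm with probability $\frac12$ each.

Given a set of jump arms, the \emph{reference run} is the run of the algorithm with the noise of these arms held at $-2$, and with all other randomness unchanged.
It is independent of their jumps.
If it draws $\bar n$ rewards from these arms on average, then it differs from the actual run with probability at most $q\bar n$.

(a) Let $q=1/(8\kappa)$, $H=H_q$ and $\bmu=(2,1,\ldots,1)$.
With probability $\frac14$, arm 1 is a jump arm and arm 2 is noiseless.
Condition on any such assignment, and form the reference run for all the jump arms.
It is a run on a noiseless problem in which every jump arm has gap at least 1 and no gap exceeds 2.
By (\ref{eff}), $\bar n\le2\kappa$.
With probability at least $1-\frac14-4\kappa/N\ge\frac12$, the two runs agree and $N_1\le N/2$.
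Hence
$$\frac N{16}\le R_N(\bmu,H_q)\le4(8\kappa^2)^{1-1/p}N^{1/p}+\frac N{32},$$
and so $\kappa\ge\gamma_p\sqrt N$.

(b) In the noiseless problem with $\bmu=\mathbf e_1$, some arm $k\ge2$ has $EN_k\le2\kappa/K$.
Make it a jump arm with mean 2 and $q=K/(8\kappa)\le\frac34$.
The reference run is the run on the noiseless problem.
As before, $N_k\le N/2$ with probability at least $\frac12$.
Hence
$$\frac N4\le4(8\kappa^2/K)^{1-1/p}N^{1/p}+\frac N{16},$$
and so $\kappa\ge\gamma_p\sqrt{KN}$.

(c) Let $q=K/(8N)$ and $H=H_q$.
By rescaling the rewards we may assume that $\sigma=\sigma_q$.
When all means are zero, some arm $k$ has $EN_k\le N/K$, and so $E(N_k\,|\,\mbox{arm $k$ is noiseless})\le2N/K$.
Now let $\bmu=2\mathbf e_k$, and condition on arm $k$ being a jump arm.
The reference run for arm $k$ alone has the conditional law just considered, so $\bar n\le2N/K$.
With conditional probability at least $1-\frac14-4/K\ge\frac12$, the two runs agree and $N_k\le N/2$.
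Hence
$$R_N\ge\frac N4=\frac{\sigma_qNq^{1-1/p}}{16}\ge\frac{\sigma K^{1-1/p}N^{1/p}}{48}.\qquad\Box$$

\appendix
\section{Proof of Lemma \ref{lem1}}

(a) Given $0<\eta<1$, choose $y$ with $F([-y,y])\ge1-\eta$ for all $F\in\cF$.
For $u>2y$ and $G\in\cF$ we have $G_u([-y,y])\le\eta$.
By (\ref{dp}), $D(F|G_u)\ge(1-\eta)\log(1/\eta)-\log2$.
Hence $d(\Delta)\to\infty$.
On a compact set $\cF\times\cF\times[\Delta,u_0]$, the lower semicontinuous function $D(F|G_u)$ attains its infimum.
The infimum is positive because $F$ and $G_u$ have different means.

(b) Every information number appearing in $\phi_i$ is at least $d$, and the weights sum to at most 2.
This gives the displayed inequalities, and also $\phi_i(d^{-1}\log N;F,u,H)\le2/N\le K/N$.
By Fatou's lemma and the compactness of $\cF$, the function $\phi_i$ is upper semicontinuous in $(F,u)$.
Its supremum over a compact interval of $u$ is therefore upper semicontinuous in $F$, and the measurability of $\tau_i$ follows.

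(c) For $F,G\in\cC$ and $(2a)^{-1}\le u\le3a$, the functions $D(F|G_u)$ and $D_{\cF}(F,u)$ are uniformly continuous and bounded away from zero.
Given $\eta'>0$, there is thus $\delta\le(2a)^{-1}$ such that moving $u$ by at most $2\delta$ in this range changes them by a factor of at most $1+\eta'$.
For $a^{-1}\le\Delta\le2a$ and $|u-\Delta|\le\delta$ it follows that
$$\phi_i((1+\eta')n;F,u,H)\le\phi_i(n;F,\Delta+\delta,H).$$
Hence $\tau_i(F,\Delta-\delta,H)\le(1+\eta')\tau_i(F,\Delta+\delta,H)$.
As $\tau_i$ is non-increasing in $\Delta$, and is $O(\log N)$ by (b), the conclusion follows on taking $\eta'$ small. $\Box$

\section*{References}
\begingroup\small\parindent=0pt\parskip=3pt

Agrawal, S., Juneja, S. and Koolen, W. M. (2021). Regret minimization in heavy-tailed bandits. \emph{COLT}.

Ashutosh, K., Nair, J., Kagrecha, A. and Jagannathan, K. (2021). Bandit algorithms: letting go of logarithmic regret for statistical robustness. \emph{AISTATS}.

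Bubeck, S., Cesa-Bianchi, N. and Lugosi, G. (2013). Bandits with heavy tail. \emph{IEEE Trans. Inform. Theory} {\bf 59}.

Burnetas, A. N. and Katehakis, M. N. (1996). Optimal adaptive policies for sequential allocation problems. \emph{Adv. Appl. Math.} {\bf 17}.

Chan, H. P. (2020). The multi-armed bandit problem: an efficient nonparametric solution. \emph{Ann. Statist.} {\bf 48}.

Chan, H. P. and Hu, S. (2019). Optimal UCB adjustments for large arm sizes. arXiv:1909.02229.

Cowan, W., Honda, J. and Katehakis, M. N. (2018). Normal bandits of unknown means and variances. \emph{J. Mach. Learn. Res.} {\bf 18}.

Cox, D. R. (1975). A note on partially Bayes inference and the linear model. \emph{Biometrika} {\bf 62}.

Garivier, A., M\'enard, P. and Stoltz, G. (2019). Explore first, exploit next: the true shape of regret in bandit problems. \emph{Math. Oper. Res.} {\bf 44}.

Genalti, G., Marsigli, L., Gatti, N. and Metelli, A. M. (2024). $(\epsilon,u)$-adaptive regret minimization in heavy-tailed bandits. \emph{COLT}.

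Genalti, G. and Metelli, A. M. (2026). Parameter-free heavy-tailed bandits. arXiv:2607.29460.

Good, I. J. (1953). The population frequencies of species and the estimation of population parameters. \emph{Biometrika} {\bf 40}.

Hadiji, H. and Stoltz, G. (2023). Adaptation to the range in $K$-armed bandits. \emph{J. Mach. Learn. Res.} {\bf 24}.

Honda, J. and Takemura, A. (2010). An asymptotically optimal bandit algorithm for bounded support models. \emph{COLT}.

Huang, J., Dai, Y. and Huang, L. (2022). Adaptive best-of-both-worlds algorithm for heavy-tailed multi-armed bandits. \emph{ICML}.

Ignatiadis, N. and Sen, B. (2023). Empirical partially Bayes multiple testing and compound $\chi^2$ decisions. arXiv:2303.02887.

Lai, T. L. and Robbins, H. (1985). Asymptotically efficient adaptive allocation rules. \emph{Adv. Appl. Math.} {\bf 6}.

Lattimore, T. (2017). A scale free algorithm for stochastic bandits with bounded kurtosis. arXiv:1703.08937.

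Lepski, O. V. (1990). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory Probab. Appl.} {\bf 35}.

Saha, A. and Kveton, B. (2023). Only pay for what is uncertain: variance-adaptive Thompson sampling. arXiv:2303.09033.

Smyth, G. K. (2004). Linear models and empirical Bayes methods for assessing differential expression in microarray experiments. \emph{Stat. Appl. Genet. Mol. Biol.} {\bf 3}.

von Bahr, B. and Esseen, C.-G. (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. \emph{Ann. Math. Statist.} {\bf 36}.

Vovk, V., Gammerman, A. and Shafer, G. (2005). \emph{Algorithmic Learning in a Random World}. Springer.

\endgroup

\end{document}
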